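# One Slot per Item: Short Proofs for Social-Aware VR Group-Item Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

In Social-aware VR Group-Item Configuration (SVGIC), each of $n$ users is shown $k$ distinct items out of $m$, and friends gain utility from seeing the same item at the same slot. Ko et al. proved that their LP rounding algorithm, AVG, is a 4-approximation in expectation. We obtain a better ratio with a simpler proof. If every item is offered only once, at a random slot, the no-duplication constraint holds automatically, and one use of Jensen's inequality gives an expected 3-approximation. We also give a short proof of the original theorem for AVG itself, including its time bound under the original cost convention. Finally, we derandomize the 3-approximation, and we replace the two original hardness reductions for SVGIC by one smaller reduction, which raises the NP-hardness factor from $\frac{32}{31}-\epsilon$ to $\frac87-\epsilon$.

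## 1. Introduction

A virtual store can show different items to different shoppers at the same slot. It must then balance personal taste against the benefit that friends get from viewing an item together. Ko et al. [8] formalized this trade-off as SVGIC. Their main theorem [8, Theorem 4] says that, from an optimal LP solution, AVG produces an expected 4-approximation in $O(n^2k)$ time.

AVG repeatedly draws an item, a slot and a threshold. It displays the item to the users whose LP value reaches the threshold, provided they are still *eligible*: their slot is empty and they have not seen the item elsewhere. The analysis in [8] follows eligibility from one iteration to the next. It uses four lemmas and two infinite series, and treats users and pairs of friends separately.

**Example 1.** Suppose Alice and Bob would enjoy viewing a camera together. AVG may show it to Alice alone at slot 1. If the camera is later drawn for slot 2, the two cannot share it, even when that slot is empty for both. Thus what happens at one slot depends on the history of the others. ∎

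We remove this dependence by giving each item a single random slot, common to all users. A user's LP values sum to $k$, so on average one item competes for each of her slots. An item offered to two friends therefore has at most two rivals on average. In a random order, it precedes them all with probability at least $1/3$.

Our results are the following. As in [8], running times exclude solving the LP.

- One-Pass Rounding (OPR), the algorithm just described, is an expected 3-approximation and takes $O(nm)$ time (Theorem 2). Its analysis needs no lemma and no iteration-by-iteration bookkeeping.
- The theorem of [8] for AVG itself follows by examining a single draw (Theorem 3). Its $O(n^2k)$ bound counts a draw as one operation, as the original does.
- A deterministic version of OPR is a 3-approximation and takes $O(nmk|E|)$ time, where $E\neq\emptyset$ is the set of social edges (Theorem 4). The ratio in [8, Theorem 5] is 4.
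- SVGIC is APX-hard, and NP-hard to approximate within $\frac87-\epsilon$, even for $k=1$ (Theorem 1). This implies [8, Theorem 2].

The four proofs are independent of one another. Section 2 discusses earlier work. Section 3 states the problem, its hardness and its LP. Section 4 analyzes the algorithms, and Section 5 concludes.

## 2. Related Work

**VR Group Shopping.** The problem, the LP and AVG are due to Ko et al. [8]. So is the idea of derandomizing by weighing the present gain against the remaining LP value. Their hardness proof reduces from MAX-E3SAT with seven users per clause, and uses a second reduction for APX-hardness. We know of no later simplification of these proofs. We do not treat their variant with teleportation and size constraints.

**Threshold Rounding.** AVG extends the rounding of Kleinberg and Tardos [7]. For $k=1$, SVGIC is welfare maximization with hypergraph valuations of rank 2, with items as bidders and users as goods. Abraham et al. [1, Theorem 4.1] obtain ratio 2 for that problem by examining the first iteration that touches an edge. Our proof of Theorem 3 adapts their argument to several slots.

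**Random-Order Rounding.** Feige et al. [4, Proposition 3.2] resolve contention among bidders by a random order and bound the loss by convexity. The last step of our proof of Theorem 2 is their calculation. For $k=1$, OPR is also the rounding that Crane et al. [3] use for edge-colored clustering in hypergraphs. These problems have neither multiple slots nor a no-duplication constraint. Our contribution is the observation that one random slot per item removes that constraint, and makes the single-slot calculation valid for every $k$. Splitting elements into random bins and keeping the first of each bin is familiar from one permutation hashing [9].

## 3. Problem Formulation and Hardness Results

### 3.1 Problem Formulation

Let $G=(V,E)$ be a directed social network on $n$ users, and let $\mathcal C$ be a set of $m\ge k$ items.

**Definition 1 (Configuration).** A *configuration* is a map $\mathbf A:V\times[k]\to\mathcal C$ such that $\mathbf A(u,1),\dots,\mathbf A(u,k)$ are distinct for each user $u$. A set $T$ of users is *co-displayed* $c$ at slot $s$ if $\mathbf A(u,s)=c$ for all $u\in T$.

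**Problem:** SVGIC.

**Given:** $G$, $\mathcal C$, $k$, a weight $\lambda\in[0,1]$, preference utilities $\mathrm p(u,c)\ge0$, and social utilities $\tau(u,v,c)\ge 0$, taken to be zero for $(u,v)\notin E$.

**Find:** A configuration maximizing
$$
W(\mathbf A)=\sum_{u,s}\Big[(1-\lambda)\,\mathrm p(u,\mathbf A(u,s))+\lambda\sum_{v:\,\mathbf A(v,s)=\mathbf A(u,s)}\tau(u,v,\mathbf A(u,s))\Big].
$$

We handle both kinds of utility at once. Let $\mathcal T$ consist of all singletons $\{u\}$ and all pairs $\{u,v\}$ joined by an edge. Put
$$
w^c_{\{u\}}=(1-\lambda)\,\mathrm p(u,c),\qquad w^c_{\{u,v\}}=\lambda\big(\tau(u,v,c)+\tau(v,u,c)\big).
$$
Then, with $T$ always ranging over $\mathcal T$,
$$
W(\mathbf A)=\sum_{T,c,s}w^c_T\cdot\mathbf 1[\,T\text{ is co-displayed }c\text{ at }s\,].\tag{1}
$$

A partly filled configuration can be *completed* in $O(nk)$ time: fill each user's empty slots with distinct items, among the first $k$, that she has not seen. This loses no utility, since the weights are nonnegative.

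### 3.2 Hardness Result and Linear Program

We use two standard results. MAX-3SAT is APX-hard [2]. For every $\epsilon>0$, it is NP-hard to approximate MAX-E3SAT within $\frac87-\epsilon$ [5]. The latter is also the starting point in [8].

**Theorem 1.** *SVGIC is APX-hard, and for every $\epsilon>0$ it is NP-hard to approximate within $\frac87-\epsilon$. Both claims hold for $k=1$.*

*Proof.* Given a CNF formula, create a user for each variable, a user for each clause, and an item for each literal. Set $k=\lambda=1$. Whenever a clause $Q$ contains a literal $\ell$ of a variable $a$, add the edge $(Q,a)$ and set $\tau(Q,a,\ell)=1$. All other utilities are zero. A clause earns 1 if it sees one of its own literals and that literal's variable sees it too. Otherwise it earns 0.

Given a truth assignment satisfying $q$ clauses, show each variable its true literal and each satisfied clause one of its true literals. This earns $q$. Conversely, given a configuration earning $q$, make $a$ true exactly when user $a$ sees the positive literal $a$. Every clause that earns 1 is then satisfied. So the two optima are equal and solutions transfer without loss, which gives both claims. ∎

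A *fractional solution* $X$ consists of numbers $x^c_{u,s}\ge0$ and their *totals* $x^c_u$, subject to
$$
\sum_c x^c_{u,s}=1,\qquad x^c_u=\sum_s x^c_{u,s}\le1.\tag{2}
$$
Its value is
$$
L(X)=\sum_{T,c,s}w^c_T\,\min_{u\in T}x^c_{u,s}.
$$
Maximizing $L$ is the LP relaxation of [8], where the minima are written as auxiliary variables. By (1), the value of an optimal $X^*$ is at least the optimum $\mathrm{OPT}$ of SVGIC.

Write $y^c_T=\min_{u\in T}x^c_u$. Summing over the slots gives
$$
\sum_c x^c_u=k,\qquad \sum_{T,c}w^c_T\,y^c_T\ \ge\ L(X).\tag{3}
$$

## 4. Algorithm Design

Arithmetic operations and uniform random numbers have unit cost throughout.

### 4.1 One-Pass Rounding

> **Algorithm 1: OPR**
>
> 1. For each item $c$, draw a slot $s_c\in[k]$ and a threshold $\alpha_c\in(0,1]$. Also draw an order of the items. All draws are uniform and independent.
> 2. Take the items in that order. Display $c$ at slot $s_c$ to every user $u$ with $x^c_u\ge\alpha_c$ whose slot $s_c$ is empty.
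> 3. Complete the configuration.

**Theorem 2.** *Given a fractional solution $X$, OPR returns in $O(nm)$ time a configuration of expected utility at least $L(X)/3$. For $X=X^*$ it is therefore an expected 3-approximation.*

*Proof.* Each item is offered once, in $O(n)$ time, so no user sees it twice and the time bound holds.

Fix $T$ and $c$. With probability $y^c_T$ we have $\alpha_c\le y^c_T$. Condition on any such $\alpha_c$ and on $s_c$. Call an item $d\ne c$ a *rival* if $s_d=s_c$ and $\alpha_d\le x^d_u$ for some $u\in T$. By (3), the number $Z$ of rivals satisfies
$$
\mathbb E[Z]\le\sum_{u\in T}\sum_d\frac{x^d_u}{k}=|T|\le2 .
$$
Only a rival can take slot $s_c$ from a member of $T$. So $T$ is co-displayed $c$ whenever $c$ precedes all its rivals. The order is independent of the set of rivals, so by Jensen's inequality this has probability
$$
\mathbb E\Big[\frac1{1+Z}\Big]\ge\frac1{1+\mathbb E[Z]}\ge\frac13 .
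$$
Hence $T$ is co-displayed $c$ with probability at least $y^c_T/3$. Multiply by $w^c_T$, sum over $T$ and $c$, and apply (1) and (3). ∎

### 4.2 Revisiting AVG

Theorem 2 already gives the approximability asserted in [8]. We now prove the assertion about their particular algorithm.

A user is *eligible* for $(c,s)$ if her slot $s$ is empty and she has not been shown $c$. The *target* of a triple $(c,s,\alpha)\in\Omega=\mathcal C\times[k]\times(0,1]$ is the set of users $u$ who are eligible for $(c,s)$ and have $x^c_{u,s}\ge\alpha$.

> **Algorithm 2: AVG [8]**
>
> 1. While some triple has a nonempty target, draw such a triple $(c,s,\alpha)$ uniformly, and display $c$ at slot $s$ to its target.
> 2. Complete the configuration.

Skipping empty targets is how [8] obtains its running time. Step 2 is our addition. It acts only if the useful triples run out while a slot is still empty, a case that [8] leaves unspecified.

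**Theorem 3 (Ko et al.).** *Given a fractional solution $X$, AVG returns a configuration of expected utility at least $L(X)/4$. For $X=X^*$ it is therefore an expected 4-approximation. It takes $O(n^2k)$ time when each draw counts as one operation.*

*Proof.* Every iteration takes $O(n)$ time and fills at least one of the $nk$ entries of $\mathbf A$.

Triples with empty targets do nothing. So the output has the same distribution if we use an infinite sequence of independent uniform draws from $\Omega$. Fix $T,c,s$ with $y=\min_{u\in T}x^c_{u,s}>0$, and let
$$
B=\big\{(d,t,\alpha)\in\Omega:\ (d=c\text{ or }t=s)\text{ and }\alpha\le x^d_{u,t}\text{ for some }u\in T\big\}.
$$
By (2), the intervals forming $B$ have total length at most
$$
\sum_{u\in T}\Big(\sum_t x^c_{u,t}+\sum_d x^d_{u,s}\Big)\le4 .
$$
All members of $T$ stay eligible for $(c,s)$ until the first draw in $B$. That draw is uniform on $B$. With probability at least $y/4$ it is $(c,s,\alpha)$ for some $\alpha\le y$, and then $T$ is co-displayed $c$ at $s$. Now sum using (1). ∎

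**Remark (cost of the draws).** The analysis in [8] does not charge for the draws. Charging for them gives expected time $O(n^2k+nmk)$, where $nmk$ is the size of $X$. To see this, use the rejection method of Karp, Luby and Madras [6]. Pick an eligible $(u,c,s)$ with probability proportional to $x^c_{u,s}$, pick $\alpha$ uniformly in $(0,x^c_{u,s}]$, and accept with probability $1/|U|$, where $U$ is the target. The accepted triple is uniform, and the expected number of trials equals the expected size of its target. So at most $nk$ trials are expected in all. If we maintain the eligible mass of each user and of each user–slot pair, then each trial and each filled entry costs $O(n+m)$.

### 4.3 Derandomizing OPR

The deterministic algorithm, OPR-D, also offers each item at most once. In this it differs from the algorithm AVG-D of [8], which we do not analyze.

Call $(T,c,s)$ *live* if $c$ has not been offered and slot $s$ is empty for all of $T$. Give it the value $w^c_Ty^c_T/k$, and let $\Phi$ be the total live value. Let $\Phi^c$ be the part of $\Phi$ with item $c$, let $\Phi_s$ be the part with slot $s$, and let $\Phi_{u,s}$ be the part with slot $s$ and $u\in T$.

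An *offer* $(c,s,\alpha)$ displays a new item $c$ at slot $s$ to the set $U$ of users $u$ with $x^c_u\ge\alpha$ whose slot $s$ is empty. Its *gain* and *cost* are
$$
g=\sum_{T\subseteq U}w^c_T,\qquad h=\Phi^c+\sum_{u\in U}\Phi_{u,s}.
$$
It raises the utility by $g$ and lowers $\Phi$ by at most $h$.

> **Algorithm 3: OPR-D**
>
> 1. While $\Phi>0$, take a slot $s$ maximizing $\Phi_s$, and make an offer at $s$ with $g>0$ and $h\le3g$.
> 2. Complete the configuration.

**Theorem 4.** *Given a fractional solution $X$ of an instance with $E\ne\emptyset$, a configuration of utility at least $L(X)/3$ can be found deterministically in $O(nmk|E|)$ time.*

*Proof.* Give each isolated user her $k$ best items and remove her. This takes $O(m)$ time per user and earns at least her share of $L(X)$. We may thus assume $|\mathcal T|=O(|E|)$, and we run OPR-D.

To see that the required offer exists, sum over the items not yet offered and integrate over $\alpha$. Using (3) and $\Phi\le k\Phi_s$, we get
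$$
\sum_c\int_0^1 g\,d\alpha=k\Phi_s>0,\qquad
\sum_c\int_0^1 h\,d\alpha\le\Phi+k\sum_u\Phi_{u,s}\le3k\Phi_s .
$$
Since $h\ge0$, we cannot have $h>3g$ wherever $g>0$.

Every offer made fills an entry, so $\Phi$ reaches 0 within $nk$ iterations. Initially $\Phi\ge L(X)$ by (3). The total gain is therefore at least $L(X)/3$.

For the running time, sort the users by $x^c_u$ once for each item. In each iteration, find for every $T$ its empty slots and its total value over the items not yet offered. These give all the required parts of $\Phi$ in $O(m|E|)$ time. One sweep through the sorted users then evaluates $g$ and $h$ for all thresholds of an item in $O(|E|)$ time. So an iteration takes $O(m|E|)$ time. ∎

## 5. Conclusion

Giving each item one random slot removes the no-duplication constraint from the analysis of SVGIC. What remains is to count rivals, and this yields ratio 3 for every $k$. The original guarantee for AVG follows from a single draw, and hardness follows from encoding satisfiability directly. We leave open the best achievable ratio, which lies between $8/7$ and $3$ unless P = NP.

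## References

[1] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden. Combinatorial auctions with restricted complements. In *EC*, 2012. arXiv:1205.4104.

[2] G. Ausiello, P. Crescenzi, G. Gambosi, V. Kann, A. Marchetti-Spaccamela, and M. Protasi. *Complexity and Approximation*. Springer, 1999.

[3] A. Crane, T. Stanley, B. D. Sullivan, and N. Veldt. Edge-colored clustering in hypergraphs: Beyond minimizing unsatisfied edges. arXiv:2502.13000, 2025.

[4] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. In *AAAI*, 2015. arXiv:1408.1211.

[5] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[6] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10(3):429–448, 1989.

[7] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

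[8] S.-H. Ko, H.-C. Lai, H.-H. Shuai, W.-C. Lee, P. S. Yu, and D.-N. Yang. Optimizing item and subgroup configurations for social-aware VR shopping. *PVLDB*, 13(8):1275–1289, 2020. Theorem numbers refer to the full version, arXiv:2002.04338.

[9] P. Li, A. Owen, and C.-H. Zhang. One permutation hashing for efficient search and learning. arXiv:1208.1259, 2012.
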